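# Conditional Belief, Announcements and Succinctness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Eijck and Li translate conditional belief into comparative probability and back, and they reduce two kinds of public announcement to conditional belief. We show how far these translations can be shortened over epistemic weight models. Formulas are trees, and the connectives are negation and conjunction unless we say otherwise.

With two agents, translating a formula with $n$ operators between conditional belief and comparative probability takes exactly $2^n-1$ operators in the worst case, in each direction. With one agent, polynomial length suffices.

Eliminating announcements is exponential already for one agent. We give a public announcement formula of length $O(n)$, in $n$ letters, that needs exactly $2^n-1$ operators in S5 and in the language of linear probability inequalities. It needs at least $1.618^n-1$ conditional belief operators. The earlier exponential bound for S5 used four agents. The cost stays exponential with arbitrary connectives and arbitrary operators of bounded arity, provided that each operator depends only on the weights the agent gives to Boolean combinations of its arguments. Finally, announcing truth values is exponentially more succinct than announcing facts.

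## 1 Introduction

The subject of this paper is the cost of translating between logics of belief as willingness to bet. Van Eijck and Li [4] add a condition to the belief operator of [5], so that beliefs can be updated by public announcement. They give translations between their language and the language of comparative probability, and they remove announcements by reduction axioms. All these procedures copy subformulas. One may hope that better translations, or a further enrichment of the belief operator, would avoid the copying.

A raffle shows the difficulty. The winning number has binary digits $p_1,\dots,p_n$, and Bob has ruled out some numbers. We want to say that the winning number is the highest one that he still considers possible. This is easy with announcements. For $i=1,\dots,n$ in turn, tell Bob: "if you consider it possible that digit $i$ is 1, then it is 1". Our statement holds exactly when all $n$ announcements are truthful. Without announcements we will need $2^n-1$ knowledge operators. No supply of probabilistic operators of bounded arity brings this below an exponential.

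Lutz [13] proved that announcements give exponential succinctness over arbitrary Kripke models, and raised the question for S5. French, van der Hoek, Iliev and Kooi [9] answered it for four or more agents. To our knowledge this is the best previous result for S5. We lower the number of agents to one, obtain the exact number of operators, and allow much richer target languages.

Section 2 fixes the languages. Section 3 compares conditional belief with comparative probability, and Section 4 treats the two kinds of announcement. Section 5 discusses the sources of our methods and what remains open. The longer proofs are in the appendices.

## 2 Languages and Weight Semantics

**Definition 1.** A *weight model* has a nonempty countable set of worlds and a valuation. For each agent $a$ it has a partition of the worlds into *cells*, and positive rational weights on worlds with a finite sum on each cell. At a world $w$, we write $P_a(\phi)$ for the weight of the $\phi$-worlds in the $a$-cell of $w$, divided by the weight of that cell.

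The languages $\mathcal L_{CN}$ and $\mathcal L_{QP}$ are built from proposition letters, $\top,\neg,\wedge$ and, respectively, the operators

$$B_a(\phi,\psi):\ P_a(\phi\wedge\psi)>P_a(\phi\wedge\neg\psi),\qquad\quad \phi\succcurlyeq_a\psi:\ P_a(\phi)\ge P_a(\psi).$$

Other connectives are abbreviations. In particular $\phi\leftrightarrow\psi$ contains two copies of each argument. Put $\check K_a\phi=B_a(\phi,\top)$ and $K_a\phi=\neg\check K_a\neg\phi$. These are the S5 modalities of the partition. With one agent we omit the subscript.

The language $\mathcal L_{PC}$ adds $[\phi]\psi$ to $\mathcal L_{CN}$. This is true if $\phi$ is false, or if $\psi$ holds once the $\neg\phi$-worlds are deleted. Its dual is $\langle\phi\rangle\psi$. The language $\mathcal L_{PC\pm}$ adds $[\pm\phi]\psi$ instead. This is true if $\psi$ holds once every cell is split according to the truth value of $\phi$. Neither update changes weights. Restricting $B_a$ to the form $\check K_a$ turns $\mathcal L_{CN}$ into the usual epistemic language $\mathcal L_K$, and $\mathcal L_{PC}$ into the usual announcement language $\mathcal L_{PAL}$.

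Equivalence means equivalence on weight models. Every weight model induces a conditional neighbourhood model with the same true formulas [4]. So our lower bounds for these languages also hold for neighbourhood semantics.

We also need a general notion of announcement-free language.

**Definition 2.** A *$k$-ary operator* is any set $O$ of nonnegative vectors indexed by $\{0,1\}^k$. The formula $O_a(\phi_1,\dots,\phi_k)$ is true at $w$ if $O$ contains the vector $v$, where $v_e$ is the weight of the worlds in the $a$-cell of $w$ at which the arguments have truth values $e$.

The operator is a *bet* if it is given by $\sum_e f(e)v_e\ge0$ or by $\sum_e f(e)v_e>0$, for some real *payoff* function $f$.

A *static formula* is built from letters, arbitrary truth-functional connectives and operators. The language $\mathcal L_{Lin}$ allows only $\top,\neg,\wedge$ and the operators $\sum_i r_iP_a(\phi_i)\ge r$, as in [7].

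Thus $B_a$ is a bet with payoff $e_1(2e_2-1)$, and $\succcurlyeq_a$ is a bet with payoff $e_1-e_2$. A linear inequality is a bet with payoff $\sum_i r_ie_i-r$. Both $\mathcal L_K$ and $\mathcal L_{QP}$ embed into $\mathcal L_{Lin}$, operator for operator. Independence and comparison of conditional probabilities are further examples of operators.

The *length* $|\phi|$ is the number of nodes in the syntax tree. We write $\#\phi$ for the number of occurrences of operators; announcement brackets do not count as operators.

A formula is *modal* if its outermost symbol is an operator. Its truth value is then constant on each cell of that operator's agent. The *components* of a static formula are its maximal occurrences of modal subformulas. The *children* of a modal formula are the components of its arguments.

## 3 Conditional Belief and Comparative Probability

The translations of [4] are stated for one agent. They rest on the following equivalences, which hold for any number of agents:

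$$B_a(\alpha,\beta)\equiv\neg\big((\alpha\wedge\neg\beta)\succcurlyeq_a(\alpha\wedge\beta)\big),\tag{1}$$

$$\alpha\succcurlyeq_a\beta\equiv\neg B_a(\alpha\leftrightarrow\neg\beta,\beta)\equiv\neg B_a(\alpha\leftrightarrow\neg\beta,\neg\alpha).\tag{2}$$

**Proposition 3.** A formula of $\mathcal L_{CN}$ or $\mathcal L_{QP}$ with $n$ operators has an equivalent in the other language with at most $2^n-1$ operators.

*Proof.* Use induction on the formula. For conjunctions, $(2^r-1)+(2^t-1)\le2^{r+t}-1$. Suppose the arguments of an operator contain $r$ and $t$ operators, with $r\ge t$. Apply (1), or the version of (2) that makes three copies of the argument with $t$ operators. The result has at most

$$1+2(2^r-1)+3(2^t-1)\le2^{r+t+1}-1$$

operators. This inequality says that $3(2^t-1)\le2^{r+1}(2^t-1)$, which holds because $t=0$ or $r\ge1$. ∎

### Two Agents

Let $a_i$ be the agent $a$ for odd $i$, and a different agent $b$ for even $i$. Define

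$$\pi_0=\kappa_0=p,\qquad \pi_i=B_{a_i}(\top,\pi_{i-1}),\qquad \kappa_i=(\kappa_{i-1}\succcurlyeq_{a_i}q).$$

Both $\pi_n$ and $\kappa_n$ have $n$ operators and length $O(n)$. They show that Proposition 3 cannot be improved by even one operator.

**Theorem 4.** Every $\mathcal L_{QP}$-formula equivalent to $\pi_n$, and every $\mathcal L_{CN}$-formula equivalent to $\kappa_n$, has at least $2^n-1$ operators. The bound for $\pi_n$ still holds if arbitrary connectives are added to $\mathcal L_{QP}$.

*Proof.* See Appendix A. Each bound uses one model with at most $8n$ worlds, in which the agents share their weights. ∎

### One Agent

For one agent the translations can be improved substantially. We adapt the balancing of S5 formulas used by Berkholz, Kuske and Schwarz [1].

**Proposition 5.** With one agent, every formula of $\mathcal L_{CN}$ or $\mathcal L_{QP}$ has an equivalent of polynomial length in the other language.

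*Proof.* We show by induction on $d$ that if $\#\phi<2^d$, then $\phi$ has a translation of length at most $c^d|\phi|$, for an absolute constant $c$. The case $d=0$ is trivial. If no modal subformula has $2^{d-1}$ or more operators, translate the components separately.

Otherwise take an innermost occurrence $\chi$ of such a subformula. Let $\phi[\top]$ and $\phi[\bot]$ result from replacing it by a constant. Truth at a world depends only on its cell, and $\chi$ is constant there. Hence

$$\phi\equiv(\chi\wedge\phi[\top])\vee(\neg\chi\wedge\phi[\bot]).$$

Rewrite the outer operator of both copies of $\chi$ by (1) or (2). The result has length at most $c|\phi|$. The untranslated operators lie in $\phi[\top]$, in $\phi[\bot]$, and in copies of children of $\chi$. These subformulas are disjoint, and each has fewer than $2^{d-1}$ operators. Translating them multiplies the length by at most $c^{d-1}$. ∎

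## 4 Public Announcement for a Single Agent

We first record the cost of the usual elimination, which works for any number of agents.

**Proposition 6.** An $\mathcal L_{PC}$-formula with $n$ operators has an $\mathcal L_{CN}$-equivalent with at most $2^n-1$ operators. The same holds for $\mathcal L_{PAL}$ and $\mathcal L_K$. Every $\phi$ in $\mathcal L_{PC}$ or $\mathcal L_{PC\pm}$ has an $\mathcal L_{CN}$-equivalent of length $2^{O(|\phi|)}$.

*Proof.* For $\phi,\psi\in\mathcal L_{CN}$, obtain $\psi^\phi$ by conjoining $\phi$ to the first argument of every operator of $\psi$. Then

$$[\phi]\psi\equiv\phi\to\psi^\phi,\qquad[\pm\phi]\psi\equiv(\phi\to\psi^\phi)\wedge(\neg\phi\to\psi^{\neg\phi}).$$

Both right sides have length $O(|\phi||\psi|)$. Moreover $1+\#(\phi\to\psi^\phi)=(1+\#\phi)(1+\#\psi)$. The claims follow by induction, eliminating inner announcements first. ∎

### 4.1 Deleting Points

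The *number* of a world is the integer with binary digits $p_1\dots p_n$, most significant first. The raffle formula is

$$\mu_n=\langle\check Kp_1\to p_1\rangle\cdots\langle\check Kp_n\to p_n\rangle\top .$$

It belongs to $\mathcal L_{PAL}$, and has $n$ operators and length $O(n)$. Let $h$ be the largest number in a cell. By induction, the worlds of that cell that survive $i$ announcements are those whose first $i$ digits agree with $h$. So $\mu_n$ is true exactly at the worlds with number $h$.

For $k\ge1$, let $\lambda_k\in(1,2)$ be the solution of $\lambda^k(\lambda-1)=1$. In particular $\lambda_1=1.618\ldots$ is the golden ratio.

**Theorem 7.** Let $\psi$ be a static formula equivalent to $\mu_n$ on finite one-agent weight models.

- (a) If $\psi\in\mathcal L_{Lin}$, then $\#\psi\ge2^n-1$. This covers $\mathcal L_K$ and $\mathcal L_{QP}$.
- (b) If all operators of $\psi$ are bets, of any arity, then $\#\psi\ge\lambda_1^n-1$. This covers $\mathcal L_{CN}$.
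- (c) If all operators of $\psi$ have arity at most $k$, then $\#\psi\ge\lambda_k^n-1$.

*Proof.* See Appendix B. ∎

Formulas of $\mathcal L_{PAL}$ ignore the weights. So Proposition 6 and part (a) give an exact result for ordinary epistemic logic.

**Corollary 8.** Over one-agent S5, with an unbounded supply of letters, eliminating announcements from a formula with $n$ knowledge operators takes exactly $2^n-1$ knowledge operators in the worst case. A formula of length $O(n)$ attains this bound.

The number of letters has to grow, since one-agent S5 has only finitely many inequivalent formulas in a fixed finite set of letters.

Part (c) assumes nothing about how the operators are defined. It does matter that they see only the weights in the cell, and not the actual world. If $\phi\wedge(\check K(\phi\wedge\psi)\to\psi)$ were a primitive binary construct, then $n$ nested uses of it would express $\mu_n$.

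The next result shows that the golden ratio is optimal in (b). It also shows that the base in (c) must tend to 1 as the arity grows, as $\lambda_k$ does.

**Proposition 9.** Let $\leftrightarrow$ be a primitive connective. Then $\mu_n$ is equivalent to a static formula with $O(\lambda_1^n)$ operators, all of them $\check K$. For each fixed $k$, a single operator of arity $k+1$ suffices to express $\mu_n$ with $O(\lambda_k^n)$ occurrences.

*Proof.* See Appendix C. ∎

### 4.2 Cutting Links

Since $\langle\phi\rangle\psi\equiv\phi\wedge[\pm\phi]\psi$, the formula $\mu_n$ has an $\mathcal L_{PC\pm}$-equivalent of length $O(n)$. Theorem 7 therefore applies to link cutting as well. In fact link cutting is expensive to remove even when point deletion is available. Put

$$\delta_n=K[\pm p_1]\cdots[\pm p_n](q\to Kq).$$

This says that any two worlds of the cell that agree on $p_1,\dots,p_n$ also agree on $q$.

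**Theorem 10.** Every $\mathcal L_{PC}$-formula $\psi$ equivalent to $\delta_n$ on finite one-agent weight models has at least $2^n$ operators.

*Proof.* Let $\Omega$ be the set of valuations of $p_1,\dots,p_n,q$, with all other letters false. A nonzero vector $u\in\mathbb Q_{\ge0}^\Omega$ defines a one-cell model on its support.

Given $u$, compute sets $E(\phi,X)\subseteq X$, for $X\subseteq\Omega$, by recursion on $\phi$. Letters and connectives are evaluated within $X$. For the other cases, first compute $A=E(\alpha,X)$.

- For $[\alpha]\beta$, return $(X\setminus A)\cup E(\beta,A)$.
- For $B(\alpha,\beta)$, compute $A'=E(\beta,X)$ and test whether $u(A\cap A')>u(A\setminus A')$. Return $X$ if so, and $\emptyset$ otherwise.

By induction, $E(\phi,X)\cap\operatorname{supp}u$ is the truth set of $\phi$ in the submodel on $X\cap\operatorname{supp}u$.

The computation of $E(\psi,\Omega)$ makes exactly $\#\psi$ tests. The choice of each test, and the final output, depend on $u$ only through earlier outcomes. The tests are homogeneous linear inequalities. So if $u$ and $u'$ give the same sequence of outcomes, then $u+u'$ gives that sequence too.

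For $f:\{0,1\}^n\to\{0,1\}$, let $u_f$ be the indicator vector of the graph of $f$. Then $\delta_n$ is true throughout the model $u_f$. For $f\ne g$, it is false throughout $u_f+u_g$. If $u_f$ and $u_g$ gave the same outcomes, then $u_f$ and $u_f+u_g$ would give the same output. That output would both contain and avoid $\operatorname{supp}u_f$, which is impossible. Hence $2^{\#\psi}\ge2^{2^n}$. ∎

The bound is within one of the optimum. Indeed $\delta_n\equiv K\bigwedge_\tau\big(\tau\wedge q\to K(\tau\to q)\big)$, where $\tau$ runs through the $2^n$ complete conjunctions of literals in $p_1,\dots,p_n$.

## 5 Conclusions and Future Work

The translations between conditional belief and comparative probability can be made polynomial for one agent, but not for two. Neither announcement reduction can be made subexponential, even for one agent, and adding operators of bounded arity does not change this.

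Several of our methods have precedents. Layered models that force long distinguishing formulas appear in [8, 16]. The bound for $\kappa_n$ uses the non-monotonicity of $\leftrightarrow$, as does the exponential bound of [1] for the modal logic T. The bound for $\pi_n$ has a different cause: the second argument of $B_a$ can move a payoff by two units, while an argument of $\succcurlyeq_a$ moves it by one.

Van Ditmarsch, Fan, van der Hoek and Iliev [2] prove exponential succinctness of announcements with one modality and one letter, but not over S5. The choice of $\mu_n$ is suggested by the digit-by-digit search for a greatest satisfying assignment [12], and by Gottlob's comparison of trees and acyclic graphs of NP queries [10]. Counting changes along a chain, as in Theorem 7(a), comes from the study of negations in circuits and formulas [14, 15]. Parts (b) and (c) cannot use monotonicity, and rest on Lemmas 12 and 13 instead. Theorem 10 uses the convexity argument for linear decision trees [3], and the expression of dependence by revealing values is familiar from [6].

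Two questions remain open. For $\mathcal L_{CN}$ itself, we only locate the cost of $\mu_n$ between $\lambda_1^n-1$ and $2^n-1$. We also do not know whether $\mathcal L_{PC}$ has a polynomial translation into $\mathcal L_{PC\pm}$.

## A Proof of Theorem 4

**Weight tables.** A table has a set $\Gamma$ of colours, two weight functions $w^0,w^1$ on $\{0,1\}\times\Gamma$, and a distinguished payoff $g^*$.

- For $\pi_n$, take $\Gamma=\{0\}$ and $g^*(t,0)=2t-1$. Let $w^s(t,0)$ be 2 if $s=t$, and 1 otherwise.
- For $\kappa_n$, take $\Gamma=\{0,1\}$ and $g^*(t,c)=t-c$. Let
$$w^s(0,0)=10,\quad w^s(0,1)=4-s,\quad w^s(1,0)=3+s,\quad w^s(1,1)=2.$$

In both tables $w^s\cdot g^*=2s-1$. The following hold for all $g:\{0,1\}\times\Gamma\to\{-1,0,1\}$ and $h:\Gamma\to\{-1,0,1\}$, where zero counts as a third sign.

- **(T1)** If $g\ne0$, then $w^0\cdot g$ and $w^1\cdot g$ are nonzero integers.
- **(T2)** If these two numbers have different signs, then $g=\pm g^*$.
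- **(T3)** The sum $U_h(t)=\sum_c h(c)\big(w^0(t,c)+w^1(t,c)\big)$ has absolute value at most 27, and its sign is independent of $t$.

For the first table these are immediate. For the second, (T1) holds because $\{2,3,4,10\}$ has distinct subset sums. In (T2) the two nonzero integers differ by $g(1,0)-g(0,1)$. So they are $1$ and $-1$, and $g(1,0)=-g(0,1)\ne0$. Their sum is then $20g(0,0)+4g(1,1)=0$, which gives $g=\pm g^*$. For (T3), note that $U_h(0)=20h(0)+7h(1)$ and $U_h(1)=7h(0)+4h(1)$.

**The model.** Let $n\ge1$ and $\varepsilon=1/30$. The worlds are the tuples $(i,s,t,c)$ with $1\le i\le n$, $s,t\in\{0,1\}$ and $c\in\Gamma$. We call $i$ the *layer*. All agents give this world weight $\varepsilon^iw^s(t,c)$. The letter $p$ holds when $i=t=1$, the letter $q$ holds when $c=1$, and other letters are false.

For $0\le i\le n$, agent $a_i$ has cells $C_i^0$ and $C_i^1$. The world $(i,s,t,c)$ belongs to $C_i^s$ and to $C_{i-1}^t$. This defines the partitions of $a$ and $b$. Any further agent has a single cell.

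Suppose a bet pays $g(t,c)$ at the worlds $(i,s,t,c)$, and pays $h(c)$ at the worlds of colour $c$ in layer $i+1$. Put $h=0$ if $i=n$. Its weighted payoff on $C_i^s$ is

$$\varepsilon^i\big(w^s\cdot g+\varepsilon U_h(s)\big).\tag{3}$$

For any payoffs in $\{-1,0,1\}$ on layer $i+1$, that layer contributes less than $\varepsilon^i$ in absolute value. It follows by induction that $\pi_i$, or $\kappa_i$ for the second table, has truth value $s$ on $C_i^s$. This is clear for $i=0$, and in the induction step the payoff on layer $i$ is $g^*$.

Say that a modal formula *separates level $i$* if its agent is $a_i$ and it has different values on $C_i^0$ and $C_i^1$. The *target language* is $\mathcal L_{QP}$ with arbitrary connectives for the first table, and $\mathcal L_{CN}$ for the second.

**Lemma 11.** A modal formula $\chi$ of the target language that separates level $i\ge1$ has at least $2^i-1$ operators.

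*Proof.* We use induction on $\chi$, for all $i$ at once. The case $i=1$ is trivial, so let $i\ge2$. If a child separates level $i$ or $i+1$, the induction hypothesis suffices. Assume that none does.

The children with agent $a_i$ are then constant on $C_i^0\cup C_i^1$. Those with agent $a_{i-1}=a_{i+1}$ are constant on layer $i+1$, and depend only on $t$ on layer $i$. Children with other agents are constant. Also $p$ is false on both layers. So the payoff of $\chi$ has the form assumed in (3).

The sign of (3) must depend on $s$. By (T3), $g\ne0$. By (T1), the sign is then that of $w^s\cdot g$. By (T2), $g=\pm g^*$.

Let $\alpha,\beta$ be the arguments of $\chi$, viewed as 0/1 functions of $(t,c)$ on layer $i$. They can depend on $t$ only through children that separate level $i-1$. We claim that there are at least two such children.

For the first table, $\alpha-\beta=\pm(2t-1)$. Both arguments therefore depend on $t$, and each contains such a child.

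For the second table, $\alpha=|g|=|t-c|$. This increases with $t$ when $c=0$, and decreases when $c=1$. Now $\alpha$ is built from letters and children by $\top,\neg,\wedge$, and the children do not depend on $c$. If at most one child depended on $t$, the polarity of that occurrence would make $\alpha$ monotone in the same direction for both colours. This proves the claim.

Hence $\#\chi\ge1+2(2^{i-1}-1)=2^i-1$. ∎

Finally, let $\psi$ in the target language be equivalent to $\pi_n$ or $\kappa_n$, respectively. It distinguishes the worlds $(n,0,0,0)$ and $(n,1,0,0)$. These have the same valuation, and they share a cell for every agent except $a_n$. So a component of $\psi$ separates level $n$, and Lemma 11 proves the theorem. ∎

## B Proof of Theorem 7

Let $N=2^n$ and $I=\{0,\dots,N-1\}$. Regard $x\in I$ as a world with number $x$, at which all other letters are false. Given positive rational weights $u$ on $I$, let $\mathfrak M_\ell$ be the one-cell model on $\{0,\dots,\ell\}$. We call $\ell\in I$ a *stage*. Whatever the weights,

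$$\mathfrak M_\ell,x\vDash\mu_n\quad\text{iff}\quad x=\ell.\tag{4}$$

A modal formula has one truth value at each stage. A *change* is a difference between consecutive stages. It is a *rise* if it goes from false to true, and a *fall* otherwise.

Fixing the truth values of the children of a modal formula makes its arguments propositional. They then define subsets of all of $I$. Call an operator *$S$-stable* for $u$ if, for any fixed subsets of $I$ as arguments, its truth value changes at most $S$ times along $\mathfrak M_0,\dots,\mathfrak M_{N-1}$.

**Lemma 12.**

- (i) For finitely many bets, there are weights such that, for fixed arguments, the weighted payoff of each bet keeps its sign from the first stage at which it is nonzero. In particular these bets are 1-stable.
- (ii) For finitely many operators of arity at most $k$, there are weights for which all of them are $(2^k-1)$-stable.

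*Proof.* (i) Take $u(x)=\varepsilon^x$. Only finitely many payoff values occur. So for small rational $\varepsilon>0$, the first nonzero term of a weighted payoff outweighs all later terms together.

(ii) We use the dual Ramsey theorem of Graham and Rothschild [11]:

> For all positive integers $r$ and $j\le m$ there is a $T$ with the following property. Whenever the partitions of $\{1,\dots,T\}$ into $j$ blocks are coloured with $r$ colours, some partition into $m$ blocks has all its $j$-block coarsenings of one colour.

Apply the theorem repeatedly, each time to the set of blocks just obtained. For large enough $T$, this gives one $m$-block partition that works for finitely many values of $j$ at once, with a colour that may depend on $j$.

Consider a partition with blocks $G_0,\dots,G_t$, listed by increasing least element, where $1\le t\le2^k$. Consider also the pairs $(O,e)$ in which $O$ is one of our operators, of arity $k'$ say, and $e:\{1,\dots,t\}\to\{0,1\}^{k'}$ is injective. Colour the partition by the set of those pairs for which $O$ contains the vector with entry $|G_i|$ at $e(i)$, for $1\le i\le t$, and zero elsewhere. The number of colours is bounded independently of $T$.

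We obtain a partition $H_*,H_0,\dots,H_{N-1}$, listed by increasing least element, for which the colour of such a coarsening depends only on $t$. Put $u(x)=|H_x|$.

Fix $O$ and its argument sets. At stage $\ell$, let $e(1),\dots,e(t)$ list the vectors of argument values that occur at the worlds $0,\dots,\ell$, in order of first occurrence. Let $G_i$ be the union of the $H_x$ such that $x\le\ell$ has vector $e(i)$. Let $G_0$ be the rest, which includes $H_*$.

These blocks form a coarsening, and they are listed by increasing least element. So $O$ is true at stage $\ell$ exactly when $(O,e)$ belongs to the colour associated with $t$. Its truth value can therefore change only when the list $e$ grows. This happens at most $2^k-1$ times. ∎

**Proof of (a).** Take the weights of Lemma 12(i) for the operators of $\psi$. We show by induction that each modal subformula $\chi$ has at most $\#\chi$ rises and at most $\#\chi$ falls.

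A child of $\chi$ occurs in one argument, under negations and conjunctions, and the payoff is affine in the arguments. So we can assign to the child a *helpful* direction, rise or fall, such that changing the child in the opposite direction cannot increase the payoff. This direction is the same at all worlds and for all values of the other children.

Let $g_\ell:I\to\mathbb R$ be the payoff determined by the children at stage $\ell$. Suppose that $\chi$ is false at stage $\ell$, and that no child changes helpfully between $\ell$ and $\ell+1$. Then $g_{\ell+1}\le g_\ell$ pointwise. By Lemma 12(i),

$$\sum_{x\le\ell+1}u(x)g_{\ell+1}(x)\le\sum_{x\le\ell+1}u(x)g_\ell(x)<0,$$

so $\chi$ stays false. Every rise of $\chi$ thus needs a helpful change of a child. By induction there are at most $\#\chi-1$ rises, and hence at most $\#\chi$ falls.

By (4), for each $\ell<N-1$ the formula $\psi$ goes from true to false at world $\ell$ between stages $\ell$ and $\ell+1$. So a positively occurring component falls, or a negatively occurring component rises. There are at most $\#\psi$ such events in all. Hence $\#\psi\ge N-1$. ∎

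For (b) and (c) we must allow children to act in both directions. We will count how many combinations of values they take. Fix $S\ge1$, and define $\gamma\in(0,1)$ and $D$ by

$$D=(S+1)^\gamma=\frac1{2^\gamma-1}=\sum_{i\ge1}2^{-i\gamma}.$$

Such a $\gamma$ exists because $(S+1)^\gamma(2^\gamma-1)$ increases from $0$ to $S+1$ on $[0,1]$. The *pattern* of a list of binary sequences at a stage is the vector of their values at that stage.

**Lemma 13.** Suppose $r\ge0$ binary sequences have $A_1,\dots,A_r$ changes, and together show $m$ different patterns. Put $R=1+\sum_iA_i$. Then $m\le R$ and

$$(R+Sm)^\gamma\le D+\sum_iA_i^\gamma.$$

*Proof.* Discard constant sequences, and order the rest so that $A_1\ge\dots\ge A_r\ge1$. Let

$$(x_1,x_2,\dots)=(A_1,\dots,A_r,\tfrac12,\tfrac14,\dots),\qquad R_j=\sum_{i>j}x_i.$$

We claim that $m\le2^jR_j$ for all $j\ge0$. For $j\le r$, the first $j$ sequences show at most $2^j$ patterns, and the others show at most $1+\sum_{i>j}A_i=R_j$. For $j>r$, we have $2^jR_j=2^r\ge m$. In particular $m\le R_0=R$.

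Put $y_1=R-m/2$, and $y_i=m2^{-i}$ for $i\ge2$. Then $\sum_{i>j}y_i\le R_j$ for every $j\ge0$. Given $t>0$, let $j$ be the number of terms $x_i$ that exceed $t$. Then

$$\sum_i\min(x_i,t)=jt+R_j\ge\sum_i\min(y_i,t).$$

Integrate this inequality using the identity $z^\gamma=\gamma(1-\gamma)\int_0^\infty\min(z,t)\,t^{\gamma-2}\,dt$. We get

$$D+\sum_iA_i^\gamma=\sum_ix_i^\gamma\ge\sum_iy_i^\gamma=(R-m/2)^\gamma-(m/2)^\gamma+Dm^\gamma.$$

The function $z^\gamma$ is concave. Comparing its increments over two intervals of length $R-m$ gives

$$(R-m/2)^\gamma-(m/2)^\gamma\ge(R+Sm)^\gamma-((S+1)m)^\gamma.$$

Since $((S+1)m)^\gamma=Dm^\gamma$, the lemma follows. ∎

**Proof of (b) and (c).** By Lemma 12, choose weights for which all operators of $\psi$ are $S$-stable, where $S=2^k-1$. In case (b) we take $k=1$. Then $2^\gamma=\lambda_k$.

Write $A(\chi)$ for the number of changes of a modal subformula $\chi$. Let its children be $\chi_1,\dots,\chi_r$, with $m$ and $R$ as in Lemma 13. Their pattern changes fewer than $R$ times. Each pattern fixes the argument sets of $\chi$. So by stability, $\chi$ changes at most $S$ times in total at steps that begin and end in that pattern. Hence $A(\chi)\le R+Sm$, and Lemma 13 gives

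$$A(\chi)^\gamma\le D+\sum_iA(\chi_i)^\gamma.$$

By induction, $A(\chi)^\gamma\le D\cdot\#\chi$.

Now consider the components of $\psi$. If they had the same pattern at stages $\ell<\ell'$, then $\psi$ would have the same value at world $\ell$ in both models, contrary to (4). So they show $m=N$ patterns. Lemma 13, applied to the components, yields

$$DN^\gamma=((S+1)N)^\gamma\le(R+SN)^\gamma\le D+D\cdot\#\psi.$$

Therefore $\#\psi\ge N^\gamma-1=\lambda_k^n-1$. ∎

## C Proof of Proposition 9

Let $O(\eta,\psi_1,\dots,\psi_k)$ say that the cell contains $\eta$-worlds, and that the lexicographically greatest vector of values of $\psi_1,\dots,\psi_k$ at these worlds ends in 1. This is an operator of arity $k+1$, and $\check K\eta\equiv O(\eta,\top,\dots,\top)$. For $k=1$ it is just $\check K(\eta\wedge\psi_1)$. So it suffices to prove the second claim of the proposition.

Write $x$ for the number of the current world, and $h$ for the largest number in its cell. Every property of $x$ can be expressed without operators. Define

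$$t_i=2+\sum_{0\le j<i-k}t_j .$$

We claim that if $f:\{0,\dots,2^n-1\}\to\{0,1\}$ has at most $2^i$ changes, then some formula with at most $t_i$ operators always has truth value $f(h)$.

We use induction on $i$. Let $x_1<x_2<\cdots$ be the points $z$ with $f(z)\ne f(z-1)$. Let $\rho(x)$ count the indices $s<2^i$ with $x_s\le x$. Modulo 2, $f(h)$ equals $f(0)+\rho(h)$, plus the truth value of $h\ge x_{2^i}$ if that point exists. The last term costs one operator. It remains to express the parity of $\rho(h)$.

Put $d=\max(i-k,0)$ and $\sigma(x)=\lfloor\rho(x)/2^k\rfloor<2^d$. Encode $\sigma(x)$ in the reflected binary Gray code, with bits $g_0(x),\dots,g_{d-1}(x)$, most significant first. Bit $j$ of this code changes $2^j$ times along $0,\dots,2^d-1$. Since $\sigma$ is nondecreasing, $g_j$ has at most $2^j$ changes.

By induction, $g_j(h)$ is expressed by a formula $G_j$ with at most $t_j$ operators. Then

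$$\eta=\bigwedge_{j<d}\big(g_j(x)\leftrightarrow G_j\big)$$

says that $\sigma(x)=\sigma(h)$. Let $\psi_1,\dots,\psi_k$ be propositional formulas for the last $k$ binary digits of $\rho(x)$. Among the $\eta$-worlds, these digits are greatest at a world with number $h$. So $O(\eta,\psi_1,\dots,\psi_k)$ gives the parity of $\rho(h)$. We have used at most $t_i$ operators, which proves the claim.

We have $t_i=2$ for $i\le k$, and $t_i=t_{i-1}+t_{i-k-1}$ afterwards. Since $\lambda_k^{k+1}=\lambda_k^k+1$, it follows that $t_i\le2\lambda_k^i$.

The $i$-th binary digit of a number changes $2^i-1$ times along $0,\dots,2^n-1$. So the $i$-th digit of $h$ is expressed by a formula $F_i$ with at most $t_i$ operators. Because $x\le h$, the formula $\bigwedge_{i=1}^n(F_i\to p_i)$ holds exactly when $x=h$. It is therefore equivalent to $\mu_n$, and it has $O(\lambda_k^n)$ operators. ∎
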